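# A Coding Theorem for Optimal Behavior in Universal Artificial Intelligence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the actions of AIXI carry little algorithmic information. For every universal mixture $\xi$ and every history $h$ of an optimal policy, $\xi(h)$ times the utility gained in the last cycle of $h$ is $O(2^{-K(h)})$. We deduce that far-sighted AIXI agents sharing a computable world learn to predict one another, with no grain of truth and with arbitrary reference machines. Their cumulative log loss is $O(\log^2 t)$ under power discounting and $o(t)$ under every subexponential discount, while under geometric discounting it can be linear. We also show that a universal mixture has an optimal policy for the Choquet expectation of every bounded lower semicomputable utility, without continuity or discounting. The resulting agent reaches every goal that stays within reach. The same method shows that undiscounted Legg–Hutter intelligence attains its maximum.

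## 1 Introduction

The AIXI agent [Hut05] maximizes expected discounted reward under a mixture of all lower semicomputable environments. Wyeth and Hutter [WH25a] extend it to continuous utility functions. They read the semimeasure loss as ignorance and evaluate it by the Choquet integral, so a hypothesis that stops predicting is credited with the worst continuation. We show that this convention, which includes the standard recursive value function, strongly restricts what optimal behavior can look like.

**Motivation.** Very little is known about AIXI that holds for every reference machine [LH15]. Because it is incomputable, the usual convergence theorems do not apply to a world containing another AIXI, and in the study of embedded agency its actions have been treated as adversarial [WH25b]. Even its existence is known only under a condition such as continuity, since a patient agent may postpone a decision forever.

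Pessimism about the semimeasure loss gives a way to address both problems. A hypothesis can stay silent about a plan, and begin to make predictions about it at a later stage of its computation. This can only raise the value of the plan. The mixture therefore contains a hypothesis that watches the optimization and supports whichever plan currently leads. A rival plan has to overcome this support. Utility is bounded, so only a limited number of different plans can ever lead.

**Main contribution.** The following hold for every universal mixture and every way of breaking ties.

1. *A coding theorem* (Theorem 4). If the utility is estimable and has increments $\Delta$, then $\xi(h)\Delta(h)=O(2^{-K(h)})$ on all histories of optimal policies.
2. *Mutual prediction* (Theorem 6). Any number of AIXI agents with subexponential discounts predict their percepts with sublinear cumulative loss in any computable world they share. The world may be stochastic and the observations private. The bound is tight up to a logarithmic factor for power and geometric discounts.
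3. *Existence without continuity* (Theorems 10 and 13). AIXI exists for every bounded lower semicomputable utility, and there is a most intelligent agent in the original sense of Legg and Hutter.

Section 7 combines the first and third results to describe an AIXI that pursues a goal with no time preference.

## 2 Background

**Utility functions and horizons.** The existence argument in [WH25a], like that of [LH14], rests on compactness and continuity. Hutter [Hut05, Sec. 5.7] discusses removing the horizon by letting the lifetime tend to infinity, and also the discount $2^{-K(t)}$. Legg and Hutter [LH06, LH07] instead use environments of bounded total reward, and identify AIXI as the maximizer. We know of no earlier proof that their supremum is attained.

**Dependence on the prior.** Discounted AIXI need not be asymptotically optimal [Ors13]. A dogmatic prior, which threatens any deviation from a fixed computable policy, can dictate its behavior [LH15]. Our main construction adapts this idea. The favored policy changes during the computation, and the environment favoring it is already present in the given mixture.

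**Several agents.** Bayesian players learn to predict each other when their priors contain a grain of truth [KL93]. The corresponding problem for universal agents is raised in [Hut09]. It has been solved for agents whose hypothesis class is enlarged by a common reflective oracle [LTF16, WHLT25], with convergence to equilibrium under further conditions. We leave AIXI unchanged and prove prediction only.

**Algorithmic information theory.** Using the recursion theorem to control a fixed share of a universal object is a standard technique; see [KS01, Nie09]. The closest precedent for our existence theorem is the result of Downey, Hirschfeldt, Miller and Nies [DHMN05] that the relativized halting probability attains its supremum over oracles. Our accounting also resembles the cost function constructions of $K$-trivial sets [Nie09]. Bauwens [Bau14] showed that the online complexities of the two sides of a dialogue can each be almost as large as the complexity of the whole. This failure of the chain rule is the main obstacle in Section 5.

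## 3 Mathematical Preliminaries

**Notation.** Actions and percepts come from finite sets $\mathcal A$ and $\mathcal E$, and $\mathcal H=\mathcal A\times\mathcal E$. A history $h\in\mathcal H^*$ has length $\ell(h)$, and $h^-$ is $h$ without its last cycle. The empty history is $\epsilon$. We abbreviate lower semicomputable as l.s.c. A function $f$ is *estimable* if $f$ and $-f$ are both l.s.c. Logarithms are binary, $K$ is prefix complexity, and $m=2^{-K}$. Levin's coding theorem says that every nonnegative l.s.c. function with finite sum is $O(m)$ [LV08].

The positive constants $c,C$ may change from line to line. They may depend on the alphabets, mixtures and utilities, and in Section 5 on the world. They never depend on times, histories or policies.

**Environments.** An environment is a function $\nu:\mathcal H^*\to[0,1]$ with $\nu(h)\ge\sum_e\nu(hae)$ for all $h$ and $a$. The number $\nu(h)$ is the probability of the percepts in $h$ given its actions. We call $\nu$ *proper* if equality always holds and $\nu(\epsilon)=1$. Let $\nu_1,\nu_2,\dots$ be the standard enumeration of l.s.c. environments by programs.

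**Definition 1 (universal mixture).** A universal mixture is an environment $\xi=\sum_i w_i\nu_i$, where $i\mapsto w_i$ is positive and l.s.c. and $\sum_i w_i\le1$.

The conventional choice is $w_i=m(i)$, for any reference machine.

**Policies.** For a policy $\pi$, let $\pi(h)$ be the product of the probabilities it gives to the actions in $h$. We say $h$ is *consistent* with $\pi$ if $\pi(h)>0$. The set of policies is compact under pointwise convergence of these functions. Up to any finite time, every policy is a convex combination of deterministic ones.

**Definition 2 (utility and value).** A utility is an l.s.c. function $v:\mathcal H^*\to[0,1]$ that is nondecreasing along histories. Its increments are $\Delta(h)=v(h)-v(h^-)$, with $\Delta(\epsilon)=v(\epsilon)$. Put
$$V^\pi_\nu=\sum_h\pi(h)\nu(h)\Delta(h),\qquad V^*_\nu=\sup_\pi V^\pi_\nu .$$
A policy is *optimal*, or is an AIXI, if $V^\pi_\xi=V^*_\xi$.

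The value is linear in $\nu$, and we use the same formula for linear combinations of environments. By telescoping, $V^\pi_\nu$ is the expected final value of $v$ along a history that may terminate. In particular $V^*_\nu\le1$.

**Note on Choquet integrals.** Let $u:\mathcal H^\infty\to[0,1]$ be l.s.c., and let $\underline u(h)$ be its infimum over the continuations of $h$. By compactness $\underline u$ is a utility, and it increases to $u$ along every infinite history. The Choquet integral of $u$ with respect to the history semimeasure is the expectation of $\underline u$ over finite and infinite histories [WH25a]. It therefore equals $V^\pi_\nu$ for $v=\underline u$.

The recursive value function is the case $\Delta(h_{1:t})=\gamma_tr_t$. Here we take rational rewards in $[0,1]$, with reward $1$ available, and an estimable discount with $\sum_t\gamma_t\le1$.

**Lemma 3.** *Let $f\ge0$ be l.s.c. with $\sum_h\pi(h)f(h)\le1$ for every deterministic $\pi$. Then $f=O(\xi)$. In particular,*
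$$m(h)\le C\xi(h)\qquad\text{and}\qquad m(\ell(h))\,\xi(h)\le C\xi(hae).\tag{1}$$

*Proof.* Let $\nu(h)$ be the supremum of $\sum_{h'\sqsupseteq h}\pi(h')f(h')$ over deterministic $\pi$ consistent with $h$. This is a supremum over finite horizons, so $\nu$ is l.s.c. It satisfies $\nu(\epsilon)\le 1$ and $\nu(h)=f(h)+\max_a\sum_e\nu(hae)$. Hence $\nu$ is an l.s.c. environment above $f$. For (1), take $f=m$ and $f(hae)=m(\ell(h))\xi(h)/|\mathcal E|$. ∎

## 4 The Coding Theorem

The first inequality in (1) is usually very loose. Along any action sequence in a computable deterministic environment, $\xi(h)$ stays bounded away from zero, while $m(h)$ is typically exponentially small. For optimal actions there is a converse.

**Theorem 4 (coding theorem for AIXI).** *Let $\xi$ be a universal mixture and $v$ an estimable utility. There is a constant $C$ such that every policy $\pi$ satisfies*
$$\sum_h\pi(h)\,\big[\xi(h)\Delta(h)-Cm(h)\big]^+\le C\,(V^*_\xi-V^\pi_\xi).$$
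*In particular, $\xi(h)\Delta(h)\le C\,2^{-K(h)}$ whenever $h$ is consistent with an optimal policy.*

**Proof idea.** We build a component $\eta$ of the mixture that copies the rest of the mixture on the histories of each successive leading policy. Each copying step raises the leader's value in proportion to the amount copied. So $\eta\Delta$ has a finite sum over *all* histories, and Levin's theorem applies to it.

*Proof.* Given an index $j$, compute a rational $w\in(0,w_j]$ and put
$$\rho=\sum_{i\ne j}w_i\nu_i+(w_j-w)\nu_j .$$
This is an environment, l.s.c. uniformly in $j$. Compute rational environments $0=\rho_0\le\rho_1\le\cdots$ converging to $\rho$, with $\rho_s$ vanishing beyond length $s$. To obtain them, take increasing nonnegative approximations $f_s$ with these supports, and set $\rho_s(h)=\max\{f_s(h),\max_a\sum_e\rho_s(hae)\}$ by backward induction.

*Construction.* Write $S(\nu)=\sum_h\nu(h)\Delta(h)$, where the sum ranges over all histories. We define increasing environments $\eta_s\le\rho_s$, starting with $\eta_0=0$. At stage $s\ge1$, for each deterministic $\pi$, let
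$$\eta_s^\pi(h)=\begin{cases}\rho_s(h)&\text{if }\pi(h)=1,\\ \eta_{s-1}(h)&\text{otherwise.}\end{cases}$$
Then $\eta_{s-1}\le\eta^\pi_s\le\rho_s$, and $\eta^\pi_s$ is an environment. Indeed, at a history consistent with $\pi$ the defining inequality follows from that of $\rho_s$. At any other history no extension is consistent with $\pi$, so it follows from that of $\eta_{s-1}$. Moreover,
$$S(\eta_s^\pi)=S(\eta_{s-1})+V^\pi_{\rho_s}-V^\pi_{\eta_{s-1}}.\tag{2}$$

Give $\pi$ the score
$$B_s(\pi)=(1+w)V^\pi_{\rho_s}-\tfrac w2S(\eta^\pi_s).$$
The score is estimable and depends only on the first $s$ cycles. Compute a policy $\pi_s$ whose score $b_s$ is within $2^{-s}$ of the maximum, and set $\eta_s=\eta_s^{\pi_s}$.

The limit $\eta=\lim_s\eta_s\le\rho$ is an environment, l.s.c. uniformly in $j$. By the recursion theorem we may fix $j$ with $\nu_j=\eta$. Then
$$\xi=\rho+w\eta .$$

*The sum $S(\eta)$ is finite.* Put $b_0=0$ and let $\pi_0$ be any deterministic policy. Since $\eta_{s-1}=\rho_{s-1}$ on the histories of $\pi_{s-1}$, equation (2) gives
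$$B_s(\pi_{s-1})-b_{s-1}=(1+\tfrac w2)\big(V^{\pi_{s-1}}_{\rho_s}-V^{\pi_{s-1}}_{\rho_{s-1}}\big)\ge0 .$$
Thus $b_s\ge b_{s-1}-2^{-s}$, and so $b_s\ge-1$. On the histories of $\pi_s$ we have $(1+w)\rho_s=\rho_s+w\eta_s\le\xi$. Therefore
$$b_s\le V^*_\xi-\tfrac w2S(\eta_s).\tag{3}$$
It follows that $S(\eta)\le4/w$. As $\eta\Delta$ is l.s.c., Levin's coding theorem gives
$$(1+w)\,\eta(h)\Delta(h)\le Cm(h).\tag{4}$$

*Near-optimal policies are covered by $\eta$.* Every deterministic $\pi$ has $B_s(\pi)\le b_s+2^{-s}$. Substituting (2) and (3), and using $S(\eta_s)\ge S(\eta_{s-1})$, we obtain
$$(1+w)V^\pi_{\rho_s}-\tfrac w2\big(V^\pi_{\rho_s}-V^\pi_{\eta_{s-1}}\big)\le V^*_\xi+2^{-s}.$$
By linearity this holds for all policies. Let $s\to\infty$. Since $(1+w)\rho-\frac w2(\rho-\eta)=\xi+\frac w2(\rho-\eta)$, we get
$$\sum_h\pi(h)\big(\rho(h)-\eta(h)\big)\Delta(h)\le\tfrac2w\,(V^*_\xi-V^\pi_\xi).$$
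Finally, $\xi=(\rho-\eta)+(1+w)\eta$, so (4) gives $[\xi\Delta-Cm]^+\le(\rho-\eta)\Delta$. ∎

The theorem also controls histories on which nothing was gained, provided something could be gained next. Define the *stake* at $h$ by
$$g(h)=\min_a\max_e\Delta(hae).$$
For discounted rewards, $g(h)=\gamma_{\ell(h)+1}$.

**Corollary 5.** *Under the hypotheses of Theorem 4, if $h$ has length $t$ and is consistent with an optimal policy, then $g(h)m(t)\xi(h)\le Cm(h)$. Hence*
$$-O(1)\le K(h)-\log\frac1{\xi(h)}\le K(t)+\log\frac1{g(h)}+O(1).$$

*Proof.* Choose an action $a$ that the policy may take at $h$, and a percept $e$ with $\Delta(hae)\ge g(h)$. By (1) and Theorem 4,
$$g(h)m(t)\xi(h)\le C\xi(hae)\Delta(hae)\le Cm(hae)\le Cm(h).$$
The lower bound is (1). ∎

For example, with $\gamma_t\propto t^{-2}$, the first $t$ actions of AIXI in any computable deterministic environment have complexity $O(\log t)$.

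## 5 Prediction Among Universal Agents

**Shared worlds.** Consider $n$ agents. Agent $i$ has its own alphabets, universal mixture $\xi_i$, estimable utility, and deterministic optimal policy $\pi_i$. Let $\mathcal X=\prod_i\mathcal A_i$.

A *world* is a program with access to a sequence $\omega$ of fair coin flips. In each cycle it reads the joint action and then outputs one percept for each agent. We assume that for almost every $\omega$ it always responds. For $x\in\mathcal X^t$, let $h_i(\omega,x)$ be the resulting history of agent $i$, when defined.

Let $P_i$ be the true law of agent $i$'s history when all agents follow their policies. Its cumulative loss is
$$D_i(t)=\mathbb E\log\frac{P_i(h_{1:t})}{\xi_i(h_{1:t})}.$$
By the chain rule, $D_i(t)$ bounds the sum over the first $t$ cycles of the expected Kullback–Leibler divergence between the true and predicted distributions of the next percept. In a deterministic world it also bounds the number of cycles in which the true percept gets probability at most $1/2$.

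**Theorem 6 (AIXI agents predict one another).** *Let $g_t>0$ be a lower bound on the stakes of all agents at all histories of length $t$. For every agent $i$ and all integers $t\ge1$ and $\lambda\ge2$,*
$$D_i(t)\le n\lambda\Big(\log\frac1{g_t}+9t\,\mathrm e^{-\lambda}+C\log(t\lambda)\Big).\tag{5}$$
*Consequently, with $L_t=\log(2t/g_t)$,*
$$D_i(t)=O\big(L_t\log(2+t/L_t)\big).$$

The second bound follows from the first with $\lambda=2+\lceil\ln(1+t/L_t)\rceil$. The main cases are as follows.

| Preferences of the agents | Bound on $D_i(t)$ |
|---|---|
| Power discount $\gamma_t\propto t^{-a}$, $a>1$ | $O(\log^2t)$ |
| No discount, $v=R/(1+R)$ for total reward $R$ | $O(\log^2t)$ |
| Any discount with $\log(1/\gamma_t)=o(t)$ | $o(t)$ |
| Geometric discount with factor $\gamma\ge1/2$ | $O\big(n(1-\gamma)\log\frac1{1-\gamma}\big)\,t+O(\log t)$ |

In the last row, the constant in the coefficient of $t$ is absolute.

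**Proof idea.** Suppose the joint actions have complexity $k$ given $\omega$. They then lie in an enumerable tree with about $2^k$ leaves. Some agent is responsible for a share $1/n$ of the branching along the true path. That agent's mixture does not have to predict its own actions, so it can describe the interaction in noticeably fewer than $k$ bits. By the coding theorem, the saving is at most about $L_t$. This forces $k$ to be small.

We need two lemmas. The first extends the coding theorem to information an agent does not observe. The second quantifies the saving.

Call a function $F(\omega,x)\ge0$ l.s.c. if it is the limit of a computable increasing sequence of nonnegative rational step functions. Each step function is supported on finitely many $x\in\mathcal X^*$ and reads finitely many bits of $\omega$. The *mass* of $F$ is $\int\sum_xF(\omega,x)\,d\omega$. Enumerate all such sequences, stop each one before its mass exceeds $1$, and mix them. This gives an l.s.c. function $\tau$ of mass at most $1$ that dominates every l.s.c. function of finite mass up to a constant factor.

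**Lemma 7 (hidden variables).** *Fix an agent $i$ and an l.s.c. function $p(\omega,x)$. Suppose that for every $\omega$ and every deterministic policy $\pi$ of this agent, $p(\omega,x)$ sums to at most $1$ over the $x$ for which $h_i(\omega,x)$ is defined and consistent with $\pi$. Then there is $c>0$ such that*
$$\tau(\omega,x)\ge c\,g_t\,t^{-2}\,p(\omega,x)$$
*whenever $x$ has length $t\ge1$ and $h_i(\omega,x)$ is consistent with $\pi_i$.*

*Proof.* Let $p_h$ be the restriction of $p$ to the effectively open set where $h_i(\omega,x)=h$, and let $f(h)$ be its mass. Then $f$ satisfies the hypothesis of Lemma 3, so $f=O(\xi_i)$.

For nonempty $h$, put $F_h=g(h)\ell(h)^{-2}p_h$, using agent $i$'s stake. By Corollary 5 and $m(t)\ge c/t^2$, there is an integer $C_0$ such that $F_h$ has mass less than $C_0m(h)$ whenever $h$ is consistent with $\pi_i$.

For every nonempty $h$, let $F'_h$ be the supremum of those step approximations of $F_h$ whose mass is less than $C_0m(h)$, counting the zero function as one of them. This condition is computably enumerable. So $\sum_hF'_h$ is l.s.c. with mass at most $C_0$, and is therefore $O(\tau)$. For $h$ consistent with $\pi_i$ we have $F'_h=F_h$. ∎

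For the second lemma, let $y^1,\dots,y^N$ be distinct strings of equal length, and mark $d$ of the positions. Let $N_j(z)$ count the strings among $y^1,\dots,y^j$ that extend $z$. Put
$$b(j)=\prod_{s\text{ marked}}\frac{N_j(y^j_{<s})}{N_j(y^j_{\le s})}.$$
This measures the branching at marked positions along $y^j$ at the moment it is listed.

**Lemma 8 (branching).** *Let $J\subseteq\{1,\dots,N\}$ be such that no two strings indexed by $J$ first differ at a marked position. For $\lambda\ge2$ and $\theta=1+6\mathrm e^{-\lambda}$,*
$$\sum_{j\in J}\frac{b(j)^{1/\lambda}}j\le\theta^d(1+\ln N).$$

*Proof.* We use summation by parts in the following form. If $\beta_1+\dots+\beta_q\le Bq$ for all $q$, and $\alpha_q\ge0$ is nonincreasing, then $\sum\alpha_q\beta_q\le B\sum\alpha_q$.

We also use that, for integers $X\ge1$ and $Y\ge0$,
$$\sum_{q=1}^X(1+Y/q)^{1/\lambda}\le\int_0^X(1+Y/q)^{1/\lambda}\,dq\le\theta(X+Y).\tag{6}$$
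To prove (6), split the integral at $q_0=\mathrm e^{-\lambda}(X+Y)$. Below $\min(q_0,X)$ the integrand is at most $((X+Y)/q)^{1/\lambda}$. This part contributes at most
$$\frac{\mathrm e^{1-\lambda}}{1-1/\lambda}(X+Y)\le6\mathrm e^{-\lambda}(X+Y).$$
Above $q_0$ the integrand is at most $1+Y/(\lambda q)$. This part contributes at most $X+Y$, because $\ln(X/q_0)\le\lambda$.

For a prefix $z$, let $d(z)$ be the number of marked positions after $z$, and let $b(l,z)$ be the part of the product $b(l)$ coming from those positions. Put
$$W_j(z)=\sum_{l\in J,\ l\le j,\ z\sqsubseteq y^l}b(l,z)^{1/\lambda}.$$
We show by backward induction on $z$ that $W_j(z)\le\theta^{d(z)}N_j(z)$ for all $j$. This is clear for full strings. If the next position is unmarked, both sides are sums over the children of $z$.

Suppose the next position is marked and $W_j(z)>0$. All strings indexed by $J$ that pass through $z$ pass through a single child $z'$. Put $X=N_j(z')$ and $Y=N_j(z)-X$, and let $l_1<\dots<l_X\le j$ index the strings through $z'$. Set $\beta_q=b(l_q,z')^{1/\lambda}$ if $l_q\in J$, and $\beta_q=0$ otherwise. The induction hypothesis at time $l_q$ gives $\beta_1+\dots+\beta_q\le\theta^{d(z')}q$. Also $N_{l_q}(z)/N_{l_q}(z')\le1+Y/q$. Summation by parts and (6) give
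$$W_j(z)\le\sum_{q=1}^X(1+Y/q)^{1/\lambda}\beta_q\le\theta^{d(z')+1}(X+Y),$$
which completes the induction.

At the root, $\sum_{l\in J,\,l\le j}b(l)^{1/\lambda}\le\theta^dj$ for all $j$. Summation by parts with $\alpha_j=1/j$ finishes the proof. ∎

*Proof of Theorem 6.* For $t,k\ge1$, use the oracle $\omega$ to enumerate the set
$$\{x\in\mathcal X^t:\tau(\omega,x)>2^{-k}\}$$
without repetition as $x^1,x^2,\dots$. Regard each member as a string of $nt$ individual actions, ordered by cycle. Let $b_i(j)$ be the quantity $b(j)$ when agent $i$'s $t$ positions are marked. The product over all positions telescopes, so
$$\prod_{i=1}^nb_i(j)=j.\tag{7}$$

For each integer $\lambda\ge2$, define
$$p_i^{t,k,\lambda}(\omega,x^j)=\frac{b_i(j)^{1/\lambda}}{j\,(1+6\mathrm e^{-\lambda})^t\,(1+t\ln|\mathcal X|)},$$
with value zero on strings that are never listed. This is l.s.c., since $b_i(j)$ is known as soon as $x^j$ is listed.

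Suppose $h_i(\omega,x)$ and $h_i(\omega,x')$ are consistent with the same deterministic policy. Then $x$ and $x'$ cannot first differ at one of agent $i$'s positions, because equal joint actions in the earlier cycles give that agent equal histories. By Lemma 8, the function
$$p_i=\sum_{t,k\ge1}\ \sum_{\lambda\ge2}\frac{p_i^{t,k,\lambda}}{4t^2k^2\lambda^2}$$
satisfies the hypothesis of Lemma 7.

Now fix $t$ and $\lambda$. Let $x=x(\omega)$ be the joint actions actually taken in the first $t$ cycles. Let $k=k(\omega)$ be the least positive integer with $\tau(\omega,x)>2^{-k}$. Since $\tau(\omega,x)\ge c\,t^{-2}|\mathcal X|^{-t}$, we have $k\le Ct$. Put
$$Z=\max\Big\{1,\sum_{x'}\tau(\omega,x')\Big\}.$$
Then $\mathbb EZ\le2$, so $\mathbb E\log Z\le1$.

The string $x$ occurs in the list for $(t,k)$ at some index $j\le2^kZ$. By (7), some agent $i'$ has $b_{i'}(j)\ge j^{1/n}$. If $k\ge2$, minimality of $k$ and Lemma 7 for that agent give
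$$2^{1-k}\ge\tau(\omega,x)\ge\frac{c\,g_t\,(2^kZ)^{1/(n\lambda)-1}}{t^5k^2\lambda^2(1+6\mathrm e^{-\lambda})^t}.$$
Taking logarithms,
$$k\le n\lambda\Big(\log\frac1{g_t}+9t\,\mathrm e^{-\lambda}+C\log(t\lambda)+\log Z\Big).\tag{8}$$
This also holds when $k=1$.

Finally, fix any agent $i$. The function $h\mapsto\int\sum_{x':\,h_i(\omega,x')=h}\tau(\omega,x')\,d\omega$ is l.s.c. with sum at most $1$, so it is $O(m)$. For $h$ of length $t$ with $P_i(h)>0$, keep only the term $x'=x(\omega)$. By (1) and Jensen's inequality,
$$C\xi_i(h)\ge P_i(h)\,\mathbb E[2^{-k}\mid h]\ge P_i(h)\,2^{-\mathbb E[k\mid h]}.$$
Thus $D_i(t)\le\mathbb Ek+O(1)$, and (8) gives (5). ∎

**Example 9 (the discount matters).** Agent 1 receives reward $1/2$ for action $0$ and reward $1$ for action $1$. Agent 2 has a single action and observes what agent 1 does. Divide time computably into blocks, such that the remaining discount sum falls by a factor of at least $4$ across each block.

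For $y\in\{0,1\}^k$, let $M(y)$ be the $\xi_2$-probability of seeing action $y_j$ throughout block $j$, for all $j\le k$. After $y$, always permit action $0$ in the next block, and permit action $1$ if $M(y0)>2^{-k-1}$. Let $\nu$ be agent 1's true environment, modified to terminate if the agent takes an unpermitted action or changes its action within a block. Permission is computably enumerable, so $\nu$ is l.s.c. Give agent 1 the universal mixture $\xi_1=0.9\nu+0.1\xi$, for any universal $\xi$.

Consider a history with $\nu(h)=1$ and remaining discount sum $\Gamma$. Under $\nu$, a terminating action is worth $0$ and any other action at least $\Gamma/2$. When both actions are permitted at the start of a block, action $1$ is worth at least $7\Gamma/8$ and action $0$ at most $5\Gamma/8$. The component $0.1\xi$ contributes at most $0.1\Gamma<0.9\,\Gamma/4$. So agent 1 never terminates $\nu$, and plays $1$ exactly in the blocks where it is permitted.

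Since $M(y0)+M(y1)\le M(y)$, induction gives $M(y_{1:k})\le2^{-k}$ along the resulting sequence. Hence $D_2(t)$ is at least the number of completed blocks. This is $\Omega(\log t)$ for power discounts and $\Omega((1-\gamma)t)$ for geometric discounts with $\gamma\ge1/2$. Both match Theorem 6 up to its logarithmic factor. ◆

## 6 AIXI Without Continuity

We now allow any utility from Definition 2. Write $\nu^T$ for $\nu$ set to zero beyond length $T$. The utility still available after $h$, weighted by $\nu$, is
$$G_\nu(h)=\sup_{\pi:\,\pi(h)=1}\ \sum_{h'\sqsupset h}\pi(h')\nu(h')\Delta(h').$$
It satisfies
$$G_\nu(h)=\max_a\sum_e\big(\nu(hae)\Delta(hae)+G_\nu(hae)\big).\tag{9}$$
A policy is *greedy* if it always chooses a maximizing action in (9) for $\nu=\xi$. In general undiscounted problems a greedy policy can fail to be optimal, because it may wait forever.

**Theorem 10 (existence).** *Let $\xi$ be a universal mixture and $v$ a utility. If $V^{\pi_j}_\xi\to V^*_\xi$, then every limit point of $(\pi_j)$ is optimal. In particular, an optimal policy exists, every greedy policy is optimal, and every limit point of optimal policies for lifetimes tending to infinity is optimal.*

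The proof uses a horizon that suffices for many mixtures at once.

**Lemma 11 (uniform horizon).** *For each utility there is an l.s.c. function $T:\mathbb N\to\mathbb N$ such that*
$$V^*_\zeta\le V^*_{\zeta^{T(k)}}+2^{-k}$$
*for all $k$ and all $\zeta=\sum_iz_i\nu_i$ with $0\le z_i\le k\,m(i)$. The weights $z_i$ need not be semicomputable.*

*Proof.* With the halting oracle, find $N\ge1$ with $k\sum_{i>N}m(i)<2^{-k-2}$. Consider the finitely many combinations $\zeta'$ of $\nu_1,\dots,\nu_N$ whose weights are multiples of $2^{-k-2}/N$ in $[0,k]$. Rounding the weights of $\zeta$ down gives one of them with $\zeta'\le\zeta$ and $V^*_\zeta\le V^*_{\zeta'}+2^{-k-1}$.

Finite-horizon values are nondecreasing in both the environment and the utility. So $V^*_{\zeta'^T}$ and its limit $V^*_{\zeta'}$ are l.s.c., uniformly in $\zeta'$ and $T$. The oracle can therefore find one $T$ with $V^*_{\zeta'}\le V^*_{\zeta'^T}+2^{-k-1}$ for all these $\zeta'$. This $T$ has the required property, as does any larger number.

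By the limit lemma, $T$ is the limit of a sequence of integers computable uniformly in $k$. Let $T(k)$ be the maximum of that sequence. ∎

*Proof of Theorem 10.* The mixture $\xi_0=\sum_im(i)\nu_i$ is itself one of the components of $\xi$. Expanding that component, we may assume $c\,m(i)\le w_i\le Cm(i)$.

Put $T=T(k)$. The environment $\xi_0^T$ is l.s.c. uniformly in $k$, so it has weight at least $\delta=c/k^2$ in $\xi$. Move this weight to the untruncated environment:
$$\zeta=\xi+\delta(\xi_0-\xi_0^T).$$
For large $k$, Lemma 11 applies to $\zeta$. Since $\zeta^T=\xi^T$, every policy satisfies
$$V^\pi_\xi+\delta\big(V^\pi_{\xi_0}-V^\pi_{\xi_0^T}\big)=V^\pi_\zeta\le V^*_\xi+2^{-k}.$$
As $\xi\le C\xi_0$, this yields
$$V^\pi_\xi-V^\pi_{\xi^T}\le Ck^2\big(V^*_\xi-V^\pi_\xi+2^{-k}\big).$$
Apply this along a subsequence $\pi_j\to\pi$. Finite-horizon values are continuous in the policy, so $V^*_\xi\le V^\pi_{\xi^T}+Ck^22^{-k}$. Letting $k\to\infty$ shows that $\pi$ is optimal. Existence follows by compactness.

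If $\pi$ is greedy, follow it for $j$ cycles and then continue nearly optimally. By (9), this gives a maximizing sequence converging to $\pi$. Optimal policies for growing lifetimes also form a maximizing sequence. ∎

**Example 12 (the hypotheses are needed).** Let $\mathcal A=\mathcal E=\{0,1\}$ and $z_t=(0,0)^{t-1}(1,1)$.

(a) *Normalization destroys existence.* As in the cautionary example of [WH25a], award $1-1/t$ if action $1$ is first taken at time $t$. In every proper environment the supremum is $1$ and is not attained. This includes every normalization of $\xi$. Under $\xi$ itself, Theorem 10 provides an optimal policy.

(b) *Dominance is not enough.* Award $1$ on reaching any $z_t$. Let $\xi'=\xi/4$, except that we add $1/2$ at each $(0,0)^t$ with $t\ge0$, and set $\xi'(z_t)=1/2-1/(4t)$. Then $\xi'$ is an l.s.c. environment with $\xi'\ge\xi/4$. Its optimal value $1/2$ is not attained. So the distinction between universal mixtures and dominant semimeasures [WSH11] matters here.

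(c) *Lower semicomputability matters.* Choose a rational $c>0$ with $\xi(z_t)\ge c$ for all $t$, and award $c(1-1/t)/\xi(z_t)$ on reaching $z_t$. This is upper semicomputable. Its optimal value under $\xi$ is $c$, which is not attained. ◆

**Legg–Hutter intelligence.** Fix a finite set of rational rewards in $[0,1]$ containing $0$. Let $\mathcal M$ be the class of proper estimable environments whose total reward never exceeds $1$. Legg and Hutter [LH06, LH07] define
$$\Upsilon(\pi)=\sum_{\mu\in\mathcal M}2^{-K(\mu)}V^\pi_\mu ,$$
where the value is the undiscounted total reward and $K(\mu)$ is the length of a shortest prefix program for $\mu$. (They let the environment move first, which does not affect the argument.) These environments never terminate, but delayed payment can play the same role.

**Theorem 13.** *Some policy attains $\sup_\pi\Upsilon(\pi)$.*

*Proof.* Let $v$ be total reward capped at $1$, and let $\chi=\sum_{\mu\in\mathcal M}2^{-K(\mu)}\mu$. An index of $\mu$ can be computed from its shortest program, so $\chi=\sum_iz_i\nu_i$ with $z_i=O(m(i))$. Let $T=T(k)$ be as in Lemma 11.

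Fix $\mu\in\mathcal M$ and $q\ge1$, and let $\sigma_q$ be the time of the $q$-th nonzero reward. Define two further members of $\mathcal M$.

- $\mu_q$ follows $\mu$ up to and including time $\sigma_q$, and afterwards sends a fixed percept of reward zero.
- $\mu_{q,k}$ does the same, but withholds the percept due at time $\sigma_q$ and sends the fixed percept instead. It runs one more stage of the approximation of $T(k)$ in each cycle, and releases the withheld percept once it sees that $T(k)\ge\sigma_q$.

For fixed $\mu$ and $q$ we have $K(\mu_{q,k})\le2\log k+O(1)$. So $\mu_{q,k}$ has weight at least $\delta=c_{\mu,q}/k^2$ in $\chi$. Put $\zeta=\chi+\delta(\mu_q-\mu_{q,k})$. Every reward that $\mu_q$ pays by time $T$ is eventually paid by $\mu_{q,k}$, so $V^\pi_{\zeta^T}\le\Upsilon(\pi)$ for all $\pi$. For large $k$, Lemma 11 now gives
$$\delta\;\mathbb E^\pi_\mu\big[r_{\sigma_q};\ T<\sigma_q<\infty\big]=V^\pi_\zeta-\Upsilon(\pi)\le\sup\Upsilon-\Upsilon(\pi)+2^{-k}.$$

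Take a convergent maximizing sequence $\pi_j\to\pi$. The number of nonzero rewards is bounded, so summing over $q$ gives
$$\limsup_jV^{\pi_j}_\mu\le V^\pi_{\mu^T}+O_\mu(k^22^{-k}).$$
Hence $\limsup_jV^{\pi_j}_\mu\le V^\pi_\mu$ for every $\mu\in\mathcal M$. Values are at most $1$ and the weights are summable, so $\sup\Upsilon=\lim_j\Upsilon(\pi_j)\le\Upsilon(\pi)$. ∎

## 7 AIXI with a Goal

Theorem 10 lets us give AIXI a goal with no deadline, such as receiving a distinguished percept $e^*$. The utility is $1$ once $e^*$ has occurred and $0$ before. The next theorem gives a guarantee that holds for every prior.

For a true environment $\mu$, let $U_t=G_\mu(h_{1:t})/\mu(h_{1:t})$, with $U_t=0$ after termination. This is the most that an agent who knew $\mu$ could still expect to gain. In particular, it bounds AIXI's regret from time $t$ onward.

**Theorem 14 (no opportunity stays open).** *Let $v$ be any utility, let $\pi$ be optimal for $\xi$, and let $\mu=\nu_i$. When $\pi$ acts in $\mu$, we have $U_t\to0$ almost surely. If $v$ is estimable, then*
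$$\mathbb E^\pi_\mu U_t\le\frac C{w_i}\sum_{s>t}2^{-K(s)},$$
*with $C$ independent of $i$.*

*Proof.* Switching to another policy at time $t$ cannot improve on $\pi$. Since $G_\xi\ge w_iG_\mu$,
$$w_i\,\mathbb E^\pi_\mu U_t\le\sum_{\ell(h)=t}\pi(h)G_\xi(h)\le\sum_{\ell(h)>t}\pi(h)\xi(h)\Delta(h).$$
The right side is the tail of a convergent series. By (9), $U_t$ is a nonnegative supermartingale, so it tends to zero almost surely. For estimable $v$, apply Theorem 4 together with $\sum_{\ell(h)=s}m(h)\le Cm(s)$, which follows from Levin's theorem. ∎

**Implications.** Suppose $\mu$ is proper, and from every possible history some policy reaches the goal with probability at least a fixed $\delta>0$. Then AIXI reaches the goal almost surely, whatever its reference machine. The rate in Theorem 14 is the tail of the discount $2^{-K(t)}$ considered in [Hut05], although no discount was imposed.

For discounted rewards, $U_t\to0$ holds automatically. The negative results of [Ors13, LH15] concern values rescaled by the remaining discount sum, so they do not conflict with the theorem.

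If the goal is never reached, the agent's behavior is incomputable but has the least possible complexity.

**Corollary 15.** *Let $|\mathcal A|\ge2$. Suppose a deterministic AIXI with goal $e^*$ never reaches it in a proper computable deterministic environment $\mu$. Then its infinite history is incomputable and $K$-trivial, that is, $K(h_{1:t})\le K(t)+O(1)$.*

*Proof.* Along this history the stake is $1$ and $\xi$ is bounded away from zero. Corollary 5 gives the complexity bound. If the history were computable, so would be the environment that reproduces it but sends $e^*$ after any deviating action. There the same policy would have $U_t=1$ for all $t$, contradicting Theorem 14. ∎

Every $K$-trivial sequence is limit computable and low [Nie05]. Such a history therefore does not compute the halting problem.

## 8 Discussion

A universal mixture contains hypotheses that respond to the agent's own optimization. When the semimeasure loss is evaluated pessimistically, these hypotheses limit both the variety of optimal plans and how long they can delay. The first effect makes far-sighted AIXI agents predictable to one another. The second makes continuity unnecessary for bounded l.s.c. utilities. It also bears on the proposal in [WH25a] to look for a normalization: by Example 12(a), every normalization loses the existence theorem.

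The results have several limits. The constants depend on the reference machines and may be very large. Theorem 6 concerns prediction along the actual history, averaged over time. It does not give correct counterfactual beliefs or convergence to equilibrium. For power discounts, the worst-case loss lies between $\log t$ and $\log^2t$, and we have not determined its order. Finally, long-run average reward is not l.s.c., so Theorem 10 does not say whether it has an optimal policy.

## References

[Bau14] B. Bauwens. Asymmetry of the Kolmogorov complexity of online predicting odd and even bits. *STACS*, 2014. arXiv:1307.4007.

[DHMN05] R. Downey, D. Hirschfeldt, J. Miller and A. Nies. Relativizing Chaitin's halting probability. *Journal of Mathematical Logic* 5, 2005.

[Hut05] M. Hutter. *Universal Artificial Intelligence*. Springer, 2005.

[Hut09] M. Hutter. Open problems in universal induction & intelligence. *Algorithms* 2, 2009. arXiv:0907.0746.

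[KL93] E. Kalai and E. Lehrer. Rational learning leads to Nash equilibrium. *Econometrica* 61, 1993.

[KS01] A. Kučera and T. Slaman. Randomness and recursive enumerability. *SIAM Journal on Computing* 31, 2001.

[LH06] S. Legg and M. Hutter. A formal measure of machine intelligence. 2006. arXiv:cs/0605024.

[LH07] S. Legg and M. Hutter. Universal intelligence: A definition of machine intelligence. *Minds and Machines* 17, 2007.

[LH14] T. Lattimore and M. Hutter. General time consistent discounting. *Theoretical Computer Science* 519, 2014.

[LH15] J. Leike and M. Hutter. Bad universal priors and notions of optimality. *COLT*, 2015. arXiv:1510.04931.

[LTF16] J. Leike, J. Taylor and B. Fallenstein. A formal solution to the grain of truth problem. *UAI*, 2016. arXiv:1609.05058.

[LV08] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Third edition, Springer, 2008.

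[Nie05] A. Nies. Lowness properties and randomness. *Advances in Mathematics* 197, 2005.

[Nie09] A. Nies. *Computability and Randomness*. Oxford University Press, 2009.

[Ors13] L. Orseau. Asymptotic non-learnability of universal agents with computable horizon functions. *Theoretical Computer Science* 473, 2013.

[WH25a] C. Wyeth and M. Hutter. Value under ignorance in universal artificial intelligence. arXiv preprint, December 2025.

[WH25b] C. Wyeth and M. Hutter. Formalizing embeddedness failures in universal artificial intelligence. 2025. arXiv:2505.17882.

[WHLT25] C. Wyeth, M. Hutter, J. Leike and J. Taylor. Limit-computable grains of truth for arbitrary computable extensive-form (un)known games. 2025. arXiv:2508.16245.

[WSH11] I. Wood, P. Sunehag and M. Hutter. (Non-)equivalence of universal priors. *Solomonoff Memorial Conference*, 2011.
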